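# Exact Error Thresholds for the Decentralized Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how large the consensus errors of the decentralized power method (DPM) may be if it is to converge from almost every starting vector. Let the largest eigenvalue $\lambda_1$ be simple. Errors of size $\epsilon_j\lambda_1^j$ that are fixed in advance are always tolerated if and only if $\sum_j\epsilon_j^2<\infty$. When the series diverges, a single error sequence defeats every starting vector. We then let the consensus routine react to the iterates, by choosing among $\nu$ behaviors per iteration. Vanishing relative errors are always tolerated if and only if $\nu<(\lambda_1/\lambda_2)^2$, and the critical growth of additive errors becomes $(\lambda_1/\sqrt\nu)^j$. We also obtain a finite-time bound with a dimension-free error tolerance, the sharp convergence rate for fixed errors, and criteria for independent Gaussian errors. Finally, we apply the results to spectrum sensing with averaging times selected online.

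## I. Motivation and Related Work

Eigenvalue-based detectors need the largest eigenvalue of a covariance matrix $\mathbf R$ whose data are spread over $K$ sensors. The DPM of Penna and Stańczak [1] computes it without a fusion center, using average consensus (AC) for each matrix-vector product. Since AC is inexact, the network runs

$$\mathbf v_j=\mathbf R\mathbf v_{j-1}+\mathbf d_j,\qquad j\ge1, \tag{1}$$

where $\mathbf d_j$ is an error. The convergence theorem [1, Prop. 5] states that the angle $\theta_j$ between $\mathbf v_j$ and the leading eigenvector tends to zero if $\lambda_1>1$, $\cos\theta_0\ne0$, and

$$\|\mathbf d_j\|=o\Big(\frac1{j+1}\Big(\frac{\lambda_1}{\max\{\lambda_2,1\}}\Big)^j\Big). \tag{2}$$

As Section II shows, some starting vectors must be excluded from this statement. We therefore ask for convergence from almost every starting vector, and we replace (2) by sharp conditions. Table I lists them for simple $\lambda_1$.

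**Table I.** Thresholds for errors of size $\epsilon_j\lambda_1^j$. Here $\delta_j=\epsilon_j^2/\sum_{i\le j}\epsilon_i^2$.

| Errors | Threshold | Proposition |
|---|---|---|
| Fixed in advance | $\sum\epsilon_j^2<\infty$ | 3, 4 |
| One of $\nu$ choices per iteration, $1<\nu<(\lambda_1/\lambda_2)^2$ | $\epsilon_j=o(\nu^{-j/2})$ | 3, 4 |
| Gaussian, convergence in probability | $\delta_j\to0$ | 6 |
| Gaussian, $\epsilon_j$ nonincreasing, almost sure convergence | $\sum\delta_j/\log(j+1)<\infty$ | 6 |

The closest later work concerns the noisy power method with adversarial errors. With $\Delta=\lambda_1-\lambda_2$ and leading eigenvector $\mathbf u_1$, Hardt and Price [2, Thm. 2.4] reach accuracy $\psi$ provided that

$$5\|\mathbf d_j\|\le\psi\Delta\|\mathbf v_{j-1}\|,\qquad 5|\mathbf u_1^H\mathbf d_j|\le\Delta\cos\theta_0\,\|\mathbf v_{j-1}\|.$$

For a random start, $\cos\theta_0$ is of order $K^{-1/2}$. Balcan et al. [3] treat wider gaps for block iterations. Aguié, Even and Massoulié [4] obtain an accelerated rate under conditions of the same form, and show that these cannot be relaxed against an unrestricted adversary. Our work differs from [2]–[4] in two respects: *(i)* we quantify how much the errors may depend on the iterates, and find the exact point up to which the second condition can be dropped; *(ii)* we allow nonsummable $\epsilon_j$, for which an unrestricted adversary defeats every start.

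Suleiman, Pesavento and Zoubir [5] showed that a fixed number of AC steps leaves the DPM inconsistent. Ye and Zhang [6] remove this bias by adding a tracking variable. We keep the recursion (1) unchanged.

Several of our tools are borrowed. The cone estimate in Proposition 1 is of Hadamard–Perron type [7], and convergence under fixed, vanishing linear perturbations is essentially classical. The volume count and the dyadic construction come from data-rate theorems in control [8], [9]. The series dichotomy is patterned on Khintchine's theorem [10], and the rate proof uses a tube estimate in the manner of Hotelling [11]. The Gaussian criteria adapt the escape tests of Dvoretzky and Erdős [12] and Spitzer [13]. To our knowledge, the resulting thresholds for the power method are new.

Section II sets up the error model and Section III collects the tools. The main results, Propositions 3 and 4, are in Section IV. Section V applies them to detection, and Section VI concludes.

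## II. Problem Statement

Node $k$ holds row $k$ of a sample matrix $\mathbf Y\in\mathbb C^{K\times N}$, and $\mathbf R=\mathbf Y\mathbf Y^H/N$. We assume only that $\mathbf R$ is not a multiple of the identity. Table II gives the notation. For simple $\lambda_1$ we have $n=2$ and $\mu=\lambda_2$.

**Table II.** Notation.

| Symbol | Definition |
|---|---|
| $\mathbf P$, $\mathbf Q$ | Orthogonal projector onto the eigenspace of $\lambda_1$, and $\mathbf I-\mathbf P$ |
| $m$, $n$ | Multiplicity of $\lambda_1$, and $n=2m$; the range of $\mathbf P$ is identified with $\mathbb R^n$ |
| $\mu$, $\mathbf u$ | Largest eigenvalue below $\lambda_1$, and a unit eigenvector for it |
| $\Delta$, $\kappa$ | $\lambda_1-\mu$ and $\mu/\lambda_1$, with $\lambda_1/\mu=\infty$ if $\mu=0$ |
| $\theta_j$ | $\tan\theta_j=\lVert\mathbf Q\mathbf v_j\rVert/\lVert\mathbf P\mathbf v_j\rVert$, with $\theta_j=\pi/2$ if $\mathbf P\mathbf v_j=\mathbf 0$ |
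| $\omega$ | Volume $\pi^m/m!$ of the unit ball of $\mathbb R^n$ |
| $C$ | A constant independent of the iteration indices, which may change between lines |

No condition on the tail of the error sequence can cover all starting vectors. Take $\mathbf R=\mathrm{Diag}(3,2)$, $\mathbf v_0=(1,1)^T$, $\mathbf d_1=(-3,0)^T$, and $\mathbf d_j=\mathbf 0$ afterwards. The hypotheses of [1, Prop. 5] hold, but $\theta_j=\pi/2$ for all $j\ge1$. The proof in [1] overlooks that the leading coefficient can cancel.

More generally, suppose that errors with $\|\mathbf d_j\|\le\epsilon_j\lambda_1^j$ may depend on $\mathbf v_0$ without restriction. They can then cancel the leading component in finitely many steps whenever $\|\mathbf P\mathbf v_0\|<\sum_j\epsilon_j$. An almost-everywhere theorem must therefore limit this dependence.

Let $\nu\ge1$ be real, let $\epsilon_j\ge0$ and $0\le\eta_j\le\Delta/4$, and put

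$$\Lambda_j=\prod_{i=1}^j(\lambda_1-2\eta_i),\qquad\Lambda_0=1.$$

We say that the errors follow a **$\nu$-rule** if, for every $j$, there is a list of at most $\nu^j$ tuples $(f_1,\dots,f_j)$ of maps $\mathbb C^K\to\mathbb C^K$, not depending on $\mathbf v_0$, with two properties:

*(i)* for each $\mathbf v_0$, some tuple in the list gives $\mathbf d_i=f_i(\mathbf v_{i-1})$ for all $i\le j$;

*(ii)* all maps in the list satisfy

$$\|f_i(\mathbf v)-f_i(\mathbf v')\|\le\eta_i\|\mathbf v-\mathbf v'\|,\qquad\|f_i(\mathbf 0)\|\le\epsilon_i\Lambda_i. \tag{3}$$

The tuple may be selected in any way, with full knowledge of $\mathbf v_0$ and $\mathbf R$. Thus $\eta_j$ bounds the relative error, $\epsilon_j$ bounds the additive error, and $\log_2\nu$ is the number of bits per iteration that the selection may use. A fixed sequence $(\mathbf d_j)$ is a $1$-rule with $\eta_j=0$ and $\Lambda_j=\lambda_1^j$.

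## III. Preliminaries

### A. Average Consensus

In the DPM, AC is applied to $\mathbf Z_0=\mathrm{Diag}(\mathbf v_{j-1}^*)\mathbf Y$. From its output $\mathbf Z$, the nodes form $\mathbf v_j=\frac KN\mathrm{diag}(\mathbf Y\mathbf Z^H)$ [1, Prop. 1]. A linear routine with real weights and additive noise returns $\mathbf Z=\mathbf W_j\mathbf Z_0+\boldsymbol\Xi_j$. With $\mathbf J=\mathbf 1\mathbf 1^T/K$ and $\odot$ the entrywise product, substitution gives (1) with $\mathbf d_j=f_j(\mathbf v_{j-1})$, where

$$f_j(\mathbf v)=\big(K(\mathbf W_j-\mathbf J)\odot\mathbf R\big)\mathbf v+\tfrac KN\mathrm{diag}(\mathbf Y\boldsymbol\Xi_j^H). \tag{4}$$

Schur's inequality states that $\|\mathbf X\odot\mathbf R\|\le\|\mathbf X\|\max_kR_{kk}$ for positive semidefinite $\mathbf R$ [14, Sec. 5.5]. Hence $f_j$ has Lipschitz constant at most $K\|\mathbf W_j-\mathbf J\|\max_kR_{kk}$.

Condition on the link failures and the noise, assumed independent of $\mathbf v_0$. Subject to the bounds (3), a predefined schedule is then a $1$-rule. Choosing each averaging time online among $\nu$ values is a $\nu$-rule.

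### B. Power Method

We use the scaled variables

$$\mathbf a_j=\mathbf P\mathbf v_j/\Lambda_j,\qquad x_j=\|\mathbf a_j\|,\qquad b_j=\|\mathbf Q\mathbf v_j\|/\Lambda_j,$$

so that $\tan\theta_j=b_j/x_j$. Let

$$h_j=\frac{\eta_j}{\lambda_1-2\eta_j}\le\frac12,\qquad\rho_j=\frac{\mu+2\eta_j}{\lambda_1-2\eta_j}\le1.$$

Starting from $H_0=0$ and $B_0=\|\mathbf Q\mathbf v_0\|$, define

$$H_j=(\rho_j-h_j)H_{j-1}+h_j,\qquad B_j=\rho_jB_{j-1}+2\epsilon_j,\qquad e_j=h_jB_{j-1}+\epsilon_j.$$

By induction, $0\le H_j\le1$. None of these three sequences depends on $\mathbf a_0=\mathbf P\mathbf v_0$.

**Proposition 1.** *Under a $\nu$-rule,*

$$b_j\le B_j+H_jx_j,\qquad x_j\ge x_{j-1}-e_j. \tag{5}$$

*Moreover, for fixed $\mathbf Q\mathbf v_0$ and every Borel set $S\subset\mathbb R^n$,*

$$\mathrm{vol}\{\mathbf a_0:\mathbf a_j\in S\}\le\nu^j\,\mathrm{vol}(S). \tag{6}$$

*Proof.* By (3), $\|\mathbf d_j\|/\Lambda_j\le h_j(x_{j-1}+b_{j-1})+\epsilon_j$. Projecting (1) gives

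$$x_j\ge x_{j-1}+h_j(x_{j-1}-b_{j-1})-\epsilon_j,\qquad b_j\le(\rho_j-h_j)b_{j-1}+h_jx_{j-1}+\epsilon_j.$$

Assume that $b_{j-1}\le B_{j-1}+H_{j-1}x_{j-1}$, which holds for $j=1$. The first inequality yields $x_j\ge x_{j-1}-e_j$. The second then yields

$$b_j\le(\rho_j-h_j)B_{j-1}+H_j(x_j+e_j)+\epsilon_j\le B_j+H_jx_j.$$

This proves (5).

Now fix a tuple and drive two trajectories with it, from starts with the same $\mathbf Q\mathbf v_0$. The argument above applies to their difference, with $\epsilon_i=0$ and $B_0=0$. It gives $\|\mathbf a_j-\mathbf a_j'\|\ge\|\mathbf a_0-\mathbf a_0'\|$. The map $\mathbf a_0\mapsto\mathbf a_j$ thus has a $1$-Lipschitz inverse on its image, so the preimage of $S$ has volume at most $\mathrm{vol}(S)$. Summing over the tuples proves (6). ∎

The volume in (6) is an outer measure if the selection is not measurable. The covering sets in the proof come from finitely many continuous maps of $\mathbf v_0$, and our uses of Fubini's theorem refer to these sets.

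### C. Curves and Grids

There is a surjection $[0,1]\to[-1,1]^n$ that is Hölder continuous with exponent $1/n$ [15]. Traversing it back and forth from a preimage of the origin gives a loop $\gamma_1$, parametrized by $[0,1]$ and based at the origin, that covers the cube. The loops $t\mapsto L\gamma_1(t/L^n)$, $L=1,2,\dots$, have the same Hölder constant, and concatenating them at most doubles it. After rescaling time we obtain $\gamma:[0,\infty)\to\mathbb R^n$ with

$$\gamma(0)=\mathbf 0,\qquad\|\gamma(t)-\gamma(t')\|\le|t-t'|^{1/n}, \tag{7}$$

which visits every point at arbitrarily large times.

Next, let $\nu>1$ and $L>0$. Divide $[0,L)^n$ into $k_j^n$ equal cubes, where $k_j=2^{\lfloor(j/n)\log_2\nu\rfloor}$. Let $\mathbf q_j(\mathbf a)$ be the lower corner of the cube containing $\mathbf a$, and set $\mathbf q_j(\mathbf a)=\mathbf 0$ outside $[0,L)^n$. The partitions are nested, so $(\mathbf q_1,\dots,\mathbf q_j)$ takes at most $k_j^n\le\nu^j$ values. Also $\mathbf q_0=\mathbf 0$, and for $\mathbf a\in[0,L)^n$,

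$$\|\mathbf a-\mathbf q_j(\mathbf a)\|\le2\sqrt nL\nu^{-j/n},\qquad\|\mathbf q_{j+1}(\mathbf a)-\mathbf q_j(\mathbf a)\|\le2\sqrt nL\nu^{-j/n}. \tag{8}$$

## IV. Error and Complexity Analysis

### A. Convergence

We begin with a bound for a finite number $M$ of iterations.

**Proposition 2.** *Under a $\nu$-rule, with $\mathbf v_0\sim\mathcal N_{\mathbb C}(\mathbf 0,\mathbf I)$ and any $\psi>0$,*

$$\Pr[\tan\theta_M>H_M+\psi]\le\frac{\nu^M\,\mathbb E[B_M^n]}{m!\,\psi^n}. \tag{9}$$

*Proof.* By (5), the event implies $x_M\le B_M/\psi$. Given $\mathbf Q\mathbf v_0$, the density of $\mathbf a_0$ is at most $\pi^{-m}$. Apply (6) to the ball of radius $B_M/\psi$ and take the expectation. ∎

For example, let $m=1$, $\epsilon_j=0$ and $\eta_j=\eta$, and write $\rho$ for the common value of $\rho_j$. Then $H_M\le\eta/(\Delta-3\eta)$, and the right side of (9) is at most $K(\nu\rho^2)^M/\psi^2$. When $\nu\rho^2<1$, the tolerated error has no factor $K^{-1/2}$, although the errors are adaptive.

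The next proposition is the main convergence result.

**Proposition 3.** *Let the errors follow a $\nu$-rule with $\eta_j\to0$. Then $\theta_j\to0$ for almost every $\mathbf v_0$ in each of the following cases:*

*(a) $\nu=1$ and $\sum_j\epsilon_j^n<\infty$;*

*(b) $1<\nu<(\lambda_1/\mu)^n$ and $\epsilon_j=o(\nu^{-j/n})$.*

*Proof.* By Fubini's theorem we may fix $\mathbf Q\mathbf v_0$. Choose $\bar\rho$ with $\kappa<\bar\rho<\nu^{-1/n}$. Since $\rho_j\to\kappa$,

$$B_j\le C\Big(\bar\rho^{\,j}+\sum_{i\le j}\bar\rho^{\,j-i}\epsilon_i\Big),\qquad H_j\le C\sum_{i\le j}\bar\rho^{\,j-i}\eta_i\to0. \tag{10}$$

By (5), it suffices to show that $B_j/x_j\to0$ for almost every $\mathbf a_0$.

*(a)* Young's convolution inequality and (10) give $\sum_jB_j^n<\infty$. For each integer $L$, (6) gives

$$\sum_j\mathrm{vol}\{x_j\le LB_j\}\le\omega L^n\sum_jB_j^n<\infty.$$

By the Borel–Cantelli lemma, almost every $\mathbf a_0$ has $x_j>LB_j$ for all large $j$. This holds for all $L$ simultaneously.

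*(b)* By (10), $B_j=o(\nu^{-j/n})$. As $\nu>1$, also $T_j:=\sum_{i>j}e_i=o(\nu^{-j/n})$. If $x_j>T_j$ for some $j$, then (5) gives $x_i\ge x_j-T_j>0$ for all $i\ge j$, and hence $B_i/x_i\to0$. A failing start must therefore satisfy $x_j\le T_j$ for every $j$. By (6), the set of such starts has volume at most $\omega\nu^jT_j^n$, which tends to zero. ∎

For a fixed error sequence, (2) says that $\epsilon_j=o(\max\{\lambda_2,1\}^{-j}/j)$. Case (a) therefore contains the corrected form of [1, Prop. 5]. It also admits $\|\mathbf d_j\|=\lambda_1^jj^{-\alpha}$ for every $\alpha>1/2$, which exceeds (2) by an exponential factor when $\lambda_2>1$. The assumption $\lambda_1>1$ is not needed.

### B. Sharpness

None of the three thresholds in Proposition 3 can be relaxed, for any matrix $\mathbf R$.

**Proposition 4.**

*(a) Let $\epsilon_j\ge0$ be any sequence with $\sum_j\epsilon_j^n=\infty$. There is a fixed error sequence with $\|\mathbf d_j\|\le\epsilon_j\lambda_1^j$ such that $\limsup_j\theta_j=\pi/2$ for every $\mathbf v_0$.*

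*(b) Let $\nu>1$ and $c>0$. There is a $\nu$-rule with $\eta_j=0$ and $\epsilon_j=c\nu^{-j/n}$ such that $\theta_j\ge\pi/4$ for all $j\ge1$, on a nonempty open set of starts.*

*(c) Let $\nu\ge(\lambda_1/\mu)^n$ and $0<c\le\Delta/4$. There is a $\nu$-rule of linear maps with $\epsilon_j=0$, $\eta_j\le c$ and $\eta_j\to0$ such that $\theta_j\to\pi/2$ on a nonempty open set of starts.*

*Proof.* In (a) and (b) we take $\mathbf Q\mathbf d_j=\frac12\epsilon_j\lambda_1^j\mathbf u$. Then

$$\lambda_1^{-j}\mathbf u^H\mathbf v_j=\kappa^j\mathbf u^H\mathbf v_0+\tfrac12\sum_{i\le j}\kappa^{j-i}\epsilon_i. \tag{11}$$

In particular, $b_j\ge\epsilon_j/4$ for all large $j$ in the set $I=\{j:\epsilon_j\ge j^{-2}\}$.

*(a)* The series $\sum_{j\in I}\epsilon_j^n$ diverges. By the Abel–Dini theorem, there are $c_j\in(0,1/2]$ with $c_j\to0$ such that

$$t_j:=\sum_{i\le j,\ i\in I}(c_i\epsilon_i)^n\to\infty.$$

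Set $\mathbf P\mathbf d_j=\lambda_1^j(\gamma(t_{j-1})-\gamma(t_j))$. By (7), $\|\mathbf d_j\|\le\epsilon_j\lambda_1^j$. Telescoping gives $\mathbf a_j=\mathbf a_0-\gamma(t_j)$.

Given $\mathbf v_0$, there are arbitrarily large $t$ with $\gamma(t)=\mathbf a_0$. The index with $t_{j-1}<t\le t_j$ belongs to $I$ and satisfies $x_j\le c_j\epsilon_j$. Hence $\tan\theta_j\ge1/(4c_j)$ for infinitely many $j$.

*(b)* Set $\mathbf P\mathbf d_j=\lambda_1^j(\mathbf q_{j-1}(\mathbf a_0)-\mathbf q_j(\mathbf a_0))$, with $L$ so small that $2\sqrt nL\nu^{1/n}\le c/2$. By (8), this is a $\nu$-rule of constant maps with the required bounds. For $\mathbf a_0\in(0,L)^n$ we have $x_j=\|\mathbf a_0-\mathbf q_j(\mathbf a_0)\|\le\epsilon_j/2$. If also $\mathrm{Re}\,\mathbf u^H\mathbf v_0>0$, then (11) gives $b_j\ge\epsilon_j/2$.

*(c)* Here $\mu>0$ and $\lambda_1\nu^{-1/n}\le\mu$. Put $\mu_j=\mu+c/(2\sqrt j)$ and $G_j=\mu_1\cdots\mu_j$, with $G_0=1$. Then $\mu^j/G_j\le1$ and $\mu^j/G_j\to0$. Let $\mathbf a=\mathbf P\mathbf v_0/(\mathbf u^H\mathbf v_0)$, or $\mathbf a=\mathbf 0$ if the denominator vanishes. Define

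$$f_j(\mathbf v)=\Big[(\mu_j-\mu)\mathbf u+\frac{\lambda_1^j}{G_{j-1}}\big(\mathbf q_{j-1}(\mathbf a)-\mathbf q_j(\mathbf a)\big)\Big]\mathbf u^H\mathbf v.$$

This is a $\nu$-rule, and by (8),

$$\|f_j\|\le\frac c{2\sqrt j}+2\sqrt nL\lambda_1\frac{\mu^{j-1}}{G_{j-1}}.$$

The bound tends to zero, and it is at most $c$ for small $L$. If $\mathbf u^H\mathbf v_0\neq0$, induction gives

$$\mathbf u^H\mathbf v_j=G_j\,\mathbf u^H\mathbf v_0,\qquad\mathbf P\mathbf v_j=\lambda_1^j(\mathbf a-\mathbf q_j(\mathbf a))\,\mathbf u^H\mathbf v_0.$$

If moreover $\mathbf a\in(0,L)^n$, then (8) yields $\tan\theta_j\ge G_j/(2\sqrt nL\mu^j)\to\infty$. ∎

Together, Propositions 3(a) and 4(a) give a dichotomy that requires no monotonicity of $\epsilon_j$. Either every admissible fixed sequence is harmless for almost all starts, or one of them is fatal for all starts. Part (c) concerns general linear maps, and we do not claim that a particular gossip protocol attains it.

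### C. Convergence Rate

For nonsummable errors, the leading component can return close to zero many times. The next result determines how much this slows convergence.

**Proposition 5.** *Let $r_j>0$ be nonincreasing with $r_j\to0$.*

*(a) If $\sum_j\epsilon_jr_j^{n-1}<\infty$, then under every $1$-rule with $\eta_j\to0$, almost every $\mathbf v_0$ satisfies $\tan\theta_j\le H_j+o(B_j/r_j)$.*

*(b) If the series diverges and $\epsilon_j\le r_j$ for large $j$, there is a fixed sequence with $\|\mathbf d_j\|\le\epsilon_j\lambda_1^j$ such that every $\mathbf v_0$ satisfies $\tan\theta_j\ge\epsilon_j/(2r_j)$ infinitely often.*

*Proof.* *(a)* Fix $\mathbf Q\mathbf v_0$ and $L>0$, and let $A_j=\{\mathbf a_0:x_j\le Lr_j\}$. By (5) and the monotonicity of $r_j$, on $A_j\setminus A_{j-1}$ we have $Lr_j-e_j<x_j\le Lr_j$. Applying (6) to these shells gives

$$\mathrm{vol}\bigcup_{j\ge M}A_j\le\omega(Lr_M)^n+n\omega L^{n-1}\sum_{j>M}r_j^{n-1}e_j.$$

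The series converges, by (10) and because $r_j\le r_i$ for $j\ge i$. The right side thus tends to zero as $M\to\infty$. Since $L$ is arbitrary, $x_j/r_j\to\infty$ almost everywhere, and (5) completes the proof.

*(b)* Smooth the curve at scale $r$ by setting $\sigma(t,r)=r^{-n}\int_t^{t+r^n}\gamma(t')\,dt'$. Its derivatives are

$$\partial_t\sigma=r^{-n}\big(\gamma(t+r^n)-\gamma(t)\big),\qquad\partial_r\sigma=\frac nr\big(\gamma(t+r^n)-\sigma\big).$$

Hence (7) gives

$$\|\sigma-\gamma(t)\|\le r,\qquad\|\partial_t\sigma\|\le r^{1-n},\qquad\|\partial_r\sigma\|\le n. \tag{12}$$

Let $\tilde r_0=r_1$ and $\tilde r_j=\max\{r_j,\tilde r_{j-1}-\epsilon_j\}$, so that $0\le\tilde r_{j-1}-\tilde r_j\le\epsilon_j$. Call $j$ *active* if $\tilde r_j=r_j$ and $\epsilon_j\ge j^{-2}$. At any other index, either $\epsilon_j=\tilde r_{j-1}-\tilde r_j$ or $\epsilon_j<j^{-2}$. These $\epsilon_j$ are summable, and so

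$$t_j:=\sum_{i\le j,\ i\text{ active}}\epsilon_ir_i^{n-1}\to\infty.$$

Put $\mathbf s_j=\sigma(t_j,\tilde r_j)$. By (12), $\|\mathbf s_j-\mathbf s_{j-1}\|\le(n+1)\epsilon_j$. The errors

$$\mathbf d_j=\lambda_1^j\Big(\frac{\mathbf s_{j-1}-\mathbf s_j}{2n+2}+\frac{\epsilon_j}2\mathbf u\Big)$$

are therefore admissible. They give $\mathbf a_j=(\mathbf z-\mathbf s_j)/(2n+2)$, where $\mathbf z=\mathbf s_0+(2n+2)\mathbf a_0$.

The curve visits $\mathbf z$ at arbitrarily large times $t$. For large $t$, the index with $t_{j-1}<t\le t_j$ is active and satisfies

$$\|\mathbf z-\mathbf s_j\|\le(\epsilon_jr_j^{n-1})^{1/n}+r_j\le2r_j.$$

At these indices $x_j\le r_j/2$, while $b_j\ge\epsilon_j/4$ by (11). ∎

For example, take $m=1$ and fixed errors with $\epsilon_j=j^{-\alpha}$, where $1/2<\alpha\le1$. Then $H_j=0$ and $B_j=O(\epsilon_j)$. The choice $r_j=j^{\alpha-1}\log^{-s}(j+1)$ gives

$$\tan\theta_j=o\big(j^{1-2\alpha}\log^sj\big)$$

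almost everywhere, for every $s>1$. For $s=1$, one error sequence violates this bound from every start.

### D. Gaussian Errors

Let $\mathbf d_j=\epsilon_j\lambda_1^j\mathbf g_j$, where $\epsilon_j>0$ and the $\mathbf g_j$ are independent $\mathcal N_{\mathbb C}(\mathbf 0,\boldsymbol\Sigma)$ vectors with $\boldsymbol\Sigma$ positive definite. This is the form of (4) for exact weights and white Gaussian AC noise, provided that no row of $\mathbf Y$ vanishes. We use $\Lambda_j=\lambda_1^j$ and set

$$\tau_j=\sum_{i\le j}\epsilon_i^2,\qquad\delta_j=\epsilon_j^2/\tau_j.$$

We need Spitzer's test [13]. If $W$ is a planar Brownian motion, $g$ decreases to zero, and $\int^\infty dt/(t|\log g(t)|)<\infty$, then almost surely $|W(t)|\ge\sqrt t\,g(t)$ for all large $t$. The starting point of $W$ is immaterial, since the laws of $(W(t))_{t\ge1}$ for different starting points are equivalent.

**Proposition 6.** *Fix any $\mathbf v_0$.*

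*(a) $\theta_j\to0$ in probability if and only if $\delta_j\to0$.*

*(b) For $m\ge2$, $\theta_j\to0$ almost surely if and only if $\sum_j\delta_j^m<\infty$.*

*(c) For $m=1$, almost sure convergence requires $\sum_j\delta_j/\log(j+1)<\infty$. This condition is sufficient if $\delta_j=O(j^{-c})$ for some $c>0$, and in particular if $\epsilon_j$ is nonincreasing.*

*Proof.* Let $D_j=\kappa^{2j}+\sum_{i\le j}\kappa^{2(j-i)}\delta_i$. The Gaussian vector $\mathbf Q\mathbf v_j$ satisfies $\mathbb E[b_j^2/\tau_j]\le CD_j$. Equivalence of Gaussian moments then gives, for every integer $k\ge1$,

$$\mathbb E[(b_j^2/\tau_j)^k]\le C_kD_j^k. \tag{13}$$

Given all $\mathbf Q\mathbf g_i$, the vector $\mathbf a_j=\mathbf a_0+\sum_{i\le j}\epsilon_i\mathbf P\mathbf g_i$ has density at most $C\tau_j^{-m}$. Hence, for every $L>0$,

$$\Pr[x_j\le Lb_j]\le CL^nD_j^m. \tag{14}$$

Given $\mathbf P\mathbf g_j$, the vector $\mathbf Q\mathbf g_j$ is a nondegenerate Gaussian. So there is $c_0>0$ such that

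$$\Pr\big[b_j\ge c_0\epsilon_j\ \big|\ (\mathbf P\mathbf g_i)_{i\ge1},\ \mathbf g_1,\dots,\mathbf g_{j-1}\big]\ge\tfrac12. \tag{15}$$

*Part (a).* If $\delta_j\to0$, then $D_j\to0$ and (14) applies. Conversely, $x_j\le C\sqrt{\tau_j}$ with probability at least $1/2$. By (15), $\tan\theta_j\ge c_0\sqrt{\delta_j}/C$ with probability at least $1/4$.

*Sufficiency in (b) and (c).* If $\sum\delta_j^m<\infty$, then $\sum D_j^m<\infty$ by Young's inequality. Convergence follows from (14) and the Borel–Cantelli lemma.

It remains to treat $m=1$ with $\sum\delta_j=\infty$, in which case $\tau_j\to\infty$. We have $D_j=O(j^{-c})$. By (13) with large $k$ and the Borel–Cantelli lemma, $b_j\le\sqrt{\tau_j}\,j^{-c/3}$ eventually.

Up to a constant factor, $\mathbf a_j$ is a planar Brownian motion sampled at the times $\tau_j$. Take $g(t)=j^{-c/4}$ on $(\tau_{j-1},\tau_j]$. Since $\log(\tau_j/\tau_{j-1})\le2\delta_j$ for large $j$, Spitzer's integral converges. Thus $x_j\ge C^{-1}\sqrt{\tau_j}\,j^{-c/4}$ eventually, and $b_j/x_j\to0$. If $\epsilon_j$ is nonincreasing, then $\delta_j\le1/j$, so we may take $c=1$.

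*Necessity in (b) and (c).* Let $w_j=1$ for $m\ge2$, and $w_j=1/\log(2/\delta_j)$ for $m=1$. If the stated series diverges, then $\sum w_j\delta_j^m=\infty$. For $m=1$ this holds because the terms with $\delta_j<j^{-2}$ are summable, and the others have $w_j\ge1/(3\log(j+1))$.

Consider the events $A_j=\{x_j\le\epsilon_j\}$. Their probabilities are within constant factors of $\delta_j^m$. For $i<j$ write $V_{ij}=V_{ji}=\epsilon_i^2+\dots+\epsilon_j^2$, and condition on the increment $\mathbf a_j-\mathbf a_i$.

The event $A_i\cap A_j$ requires this increment to have norm at most $2\max\{\epsilon_i,\epsilon_j\}$. It also confines the independent vector $\mathbf a_i$ to a ball of radius $\min\{\epsilon_i,\epsilon_j\}$. Using $V_{ij}\le2\max\{\epsilon_i^2,\tau_j-\tau_i\}$, we obtain

$$\Pr[A_i\cap A_j]\le C\frac{\min\{\epsilon_i,\epsilon_j\}^n}{\tau_i^m}\min\Big\{1,\frac{\max\{\epsilon_i,\epsilon_j\}^n}{(\tau_j-\tau_i)^m}\Big\}\le C\frac{\epsilon_i^n\epsilon_j^n}{\tau_i^mV_{ij}^m}. \tag{16}$$

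If $\tau_j>2\tau_i$, this is at most $C\delta_i^m\delta_j^m$.

If $\tau_j\le2\tau_i$, rename the pair $k,l$ so that $\epsilon_k\le\epsilon_l$. Then $\delta_k\le2\delta_l$, so $w_k\le2w_l$. The bound (16) is at most $C\delta_l^m\epsilon_l^{n-2}\epsilon_k^2/V_{kl}^m$. For fixed $l$, the intervals $(V_{kl}-\epsilon_k^2,V_{kl}]$ lie in $[\epsilon_l^2,2\tau_l]$, and they are disjoint for $k$ on the same side of $l$. Therefore

$$\sum_k\frac{\epsilon_k^2}{V_{kl}^m}\le2\int_{\epsilon_l^2}^{2\tau_l}s^{-m}\,ds\le\frac{2\epsilon_l^{2-n}}{w_l}.$$

Let $S_M=\sum_{j\le M}w_j\mathbb 1_{A_j}$. The two cases together give

$$\mathbb E[S_M^2]\le C\big((\mathbb ES_M)^2+\mathbb ES_M\big),\qquad\mathbb ES_M\to\infty.$$

By the Paley–Zygmund inequality, infinitely many $A_j$ occur with positive probability. These events depend only on the $\mathbf P\mathbf g_i$. By (15) and Lévy's conditional Borel–Cantelli lemma, infinitely many of those that occur also have $b_j\ge c_0\epsilon_j$. At these indices $\tan\theta_j\ge c_0$. ∎

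Random errors are thus strictly less harmful than fixed ones. For $m=1$ and $\epsilon_j=j^{-1/2}$, the DPM converges almost surely, whereas a fixed sequence with these bounds can defeat every start. For $\epsilon_j=1$, it converges in probability but not almost surely.

### E. Complexity

The thresholds can be raised at a known cost. Let $\lambda_1$ be simple, and run $p$ copies of the DPM from independent Gaussian starts, sharing each AC call. The number of calls is unchanged, and the payload is multiplied by $p$.

The stacked iterate obeys (1) for the matrix $\mathbf I_p\otimes\mathbf R$, which has $m=p$. Sharing the calls leaves $\nu$ and $\eta_j$ unchanged. Hence the adaptivity threshold becomes $\nu<(\lambda_1/\lambda_2)^{2p}$, and the series for fixed errors becomes $\sum\epsilon_j^{2p}$.

For an explicit count, let $\epsilon_j=0$ and $\eta_j=\psi\Delta/8$ with $0<\psi\le1$. Then $H_M\le\psi/5$ and $\rho_j\le e^{-\Delta/(2\lambda_1)}$. Also $\mathbb E\|\mathbf Q\mathbf v_0\|^{2p}\le(pK)^p$ and $p!\ge(p/e)^p$. If $p\ge2(\lambda_1/\Delta)\log\nu$, then (9) gives

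$$\Pr[\tan\theta_M>2\psi]\le\Big(\frac{eK}{\psi^2}\,e^{-M\Delta/(2\lambda_1)}\Big)^p. \tag{17}$$

So $O((\lambda_1/\Delta)\log(K/\psi))$ iterations suffice under every such $\nu$-rule. This is the usual bound for the exact power method, and the tolerated relative error does not depend on $K$.

## V. Application to Spectrum Sensing

Roy's test declares a signal present when $\lambda_1$, divided by the noise variance, exceeds a threshold. From $p$ copies of the DPM the network can form

$$\hat\lambda_1=\frac{\sum_{l=1}^p(\mathbf v_M^{(l)})^H\mathbf R\mathbf v_M^{(l)}}{\sum_{l=1}^p\|\mathbf v_M^{(l)}\|^2}.$$

This takes two further AC calls, as in [1, Prop. 2], which we take here to be exact. The estimate is a Rayleigh quotient of $\mathbf I_p\otimes\mathbf R$, so $0\le\lambda_1-\hat\lambda_1\le\lambda_1\sin^2\theta_M$.

Suppose that $\lambda_1$ is simple, the links are noiseless, and each iteration selects one of $\nu$ predefined averaging times by an arbitrary data-dependent stopping rule. Suppose also that all candidates at iteration $j$ satisfy

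$$K\|\mathbf W_j-\mathbf J\|\max_kR_{kk}\le\eta_j\le\Delta/4,$$

with $\eta_j\to0$ arbitrarily slowly. If $\nu<(\lambda_1/\lambda_2)^{2p}$, Proposition 3 gives $\hat\lambda_1\to\lambda_1$ almost surely. The decision of the network then eventually agrees with that of a fusion center, unless the exact statistic equals the threshold. For instance, when $\lambda_1/\lambda_2>4$, one copy accommodates 16 candidate averaging times per iteration, and two copies accommodate 256.

## VI. Conclusion

We have replaced the sufficient error condition of [1] by sharp thresholds, which depend on how strongly the errors can react to the iterates. For a simple leading eigenvalue, fixed errors must be square summable after division by $\lambda_1^j$. Vanishing relative errors may use fewer than $2\log_2(\lambda_1/\lambda_2)$ bits of information per iteration, and parallel copies increase this allowance proportionally.

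The results concern the plain power recursion. They do not improve the iteration counts of accelerated methods, or the guarantees against an unrestricted adversary. For Gaussian errors with $m=1$, we have not determined the almost sure criterion when $\delta_j$ has no polynomial decay.

## References

[1] F. Penna and S. Stańczak, "Decentralized eigenvalue algorithms for distributed signal detection in cognitive networks," arXiv:1303.7103, 2013.

[2] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NIPS*, 2014; arXiv:1311.2495.

[3] M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu, "An improved gap-dependency analysis of the noisy power method," *COLT*, 2016.

[4] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[5] W. Suleiman, M. Pesavento, and A. M. Zoubir, "Performance analysis of the decentralized eigendecomposition and ESPRIT algorithm," *IEEE Trans. Signal Process.*, vol. 64, 2016.

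[6] H. Ye and T. Zhang, "DeEPCA: Decentralized exact PCA with linear convergence rate," *J. Mach. Learn. Res.*, vol. 22, 2021.

[7] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[8] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[9] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[10] A. Khintchine, "Einige Sätze über Kettenbrüche, mit Anwendungen auf die Theorie der Diophantischen Approximationen," *Math. Ann.*, vol. 92, 1924.

[11] H. Hotelling, "Tubes and spheres in $n$-spaces, and a class of statistical problems," *Amer. J. Math.*, vol. 61, 1939.

[12] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," *Proc. Second Berkeley Symp.*, 1951.

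[13] F. Spitzer, "Some theorems concerning 2-dimensional Brownian motion," *Trans. Amer. Math. Soc.*, vol. 87, 1958.

[14] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991.

[15] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, vol. 35, 1980.
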